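\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}

\title{High-dimensional sufficient dimension reduction\\ with endogeneity and a single instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient dimension reduction seeks the few linear combinations through which covariates act on a response. When the covariates are endogenous, existing high-dimensional theory requires at least one instrument for every active covariate. We show that, for links that increase in a scalar error, this requirement comes from one special class of links: those in which an index can be absorbed into the error. For every other link, $d$ instruments in general position identify a $d$-dimensional central subspace, and one binary instrument can be enough. Our main result is the minimax rate in this regime. With $n$ observations, $p$ endogenous covariates of which $s$ are active, and a fixed number of instruments, the rate is $\min[1,\kappa^{-1}\{s\log(2p/s)/n\}^{1/2}]$, where $\kappa$ measures how much nonlinearity the instruments reveal. The dependence on $(n,p,s)$ is the same as without endogeneity. The link and the distribution of the confounding are unknown, no linearity condition is needed, and the instruments may affect the response directly. For single index models satisfying a convexity condition, a rank algorithm attains the rate, up to the argument of the logarithm, in polynomial time and without estimating the link or the first stage.
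\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) describes the effect of covariates $X\in\R^p$ on a response $y\in\R$ by a multiple index model $y=f(B^\T X,\eps)$. The link $f$ is unknown, $B$ has $d\ll p$ columns, and the target is the central subspace $\col(B)$ \citep{li1991,cook1998}. If $X$ is independent of $\eps$ and only $s$ rows of $B$ are non-zero, sparse versions of sliced inverse regression (SIR) can estimate this subspace with $p$ far larger than $n$ \citep{lin2019}. For fixed $d$ and signal strength, the optimal rate is $\{s\log(2p/s)/n\}^{1/2}$ \citep{lin2021}.

Omitted variables make $X$ and $\eps$ dependent. \citet{nghiem2024} showed that SIR is then inconsistent, and introduced instruments $Z\in\R^q$ through the model
\begin{equation}\label{model}
y=f(B^\T X,\eps),\qquad X=\Gamma^\T Z+U,\qquad Z\perp(U,\eps).
\end{equation}
Their two-stage lasso SIR estimator works with the fitted values $\Gamma^\T Z$. Its error bound needs a restricted eigenvalue condition on their covariance matrix, and this forces $q\ge s$. Corresponding conditions appear throughout the literature on sparse linear models \citep{lin2015,zhu2018,gold2020,pfister2022}. Credible instruments are scarce, so this is a serious restriction. With one instrument, all the fitted covariates are proportional to each other.

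In this article, we ask how many instruments SDR needs, and how accurate it can be when there are very few. A simple case shows that the answer differs from that for linear models. Let $y=f_0(\beta^\T X)+\eps$ and $X=\gamma Z+U$, with $Z=\pm1$. Then
\[
E(y\mid U,Z=1)-E(y\mid U,Z=-1)=f_0(\beta^\T U+\beta^\T\gamma)-f_0(\beta^\T U-\beta^\T\gamma).
\]
The confounding term $E(\eps\mid U)$ cancels. Unless the right-hand side is constant, it determines the direction of $\beta$, including the coefficients of covariates that the instrument does not move. This additive case is a form of dimension reduction for effect modification \citep{luo2019}. For the nonseparable link in \eqref{model}, means no longer cancel. One could compare conditional quantiles given $U$, but these are unknown functions of $p$ variables and cannot be estimated accurately.

Assuming that $f$ increases in $\eps$, we obtain three results. First, we find exactly which part of $\col(B)$ the instruments determine. This gives a dichotomy: for each link, either $d$ instruments in general position suffice, or even $p-1$ do not (Theorems \ref{thm:id} and \ref{thm:count}). Second, we determine the minimax rate for a fixed number of instruments, including its dependence on the strength of identification (Theorems \ref{thm:upper} and \ref{thm:lower}). The key step is a global inequality that bounds the subspace error linearly by moments of finitely many projections, uniformly over the candidate link (Theorem \ref{thm:stab}). Third, we give a globally convergent polynomial-time algorithm for a class of nonseparable single index models (Theorem \ref{thm:alg}).

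The use of $U$ as a control variable is classical \citep{blundell2004,imbens2009}, and \citet{liguo2020} combine it with SIR for one endogenous exposure. \citet{torgovitsky2015} and \citet{dhault2015} showed that monotonicity gives discrete instruments considerable identifying power, and our proof of Theorem \ref{thm:id} starts from their matching of conditional quantiles. Several results allow fewer instruments than covariates by using an instrument that changes more than the location of $X$ \citep{torgovitsky2015,gunsilius2018,holovchak2025}, which \eqref{model} excludes, or by using further exogenous covariates \citep{caetano2021}. Closest in spirit, \citet{chen2014} observe that an index restriction lowers the number of instruments needed. They prove local identification of an additive-error single index model under a completeness condition, with more than one instrument. To our knowledge, no rate for the central subspace of \eqref{model} has been available when $q<s$.

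Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\cP(A)$ is the orthogonal projection onto $\col(A)$. For a random vector, $\|U\|_{\psi_2}$ is the largest sub-Gaussian norm of $v^\T U$ over unit vectors $v$. For a function, $\|h\|_{C^m}$ is the largest supremum norm of its partial derivatives of order at most $m$, and $\partial_w$ is differentiation in the direction $w$.

\section{Identification with few instruments}\label{sec:id}

We first define identification of the central subspace under endogeneity, and then characterize it.

\subsection{Setting}

We observe $n$ independent copies of $(y,X,Z)$ from \eqref{model}. We take $E(Z)=0$, $E(U)=0$, $B^\T B=I_d$ and $1\le d<p$. The covariance matrix of $Z$ is nonsingular, so the observed distribution determines $\Gamma\in\R^{q\times p}$ and hence $U$. Let $\mathcal Z$ be the support of $Z$.

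\begin{condition}\label{c:link}
The link $f(t,e)$ is twice continuously differentiable, $\partial_ef>0$, and $f(t,\cdot)$ maps $\R$ onto $\R$. Its inverse is denoted by $g(t,\cdot)$.
\end{condition}

\begin{condition}\label{c:support}
The vector $(U,\eps)$ has a positive density on $\R^{p+1}$.
\end{condition}

Without endogeneity, a continuous response always has a monotone representation, by the conditional quantile transform. With endogeneity, monotonicity in a scalar error is a real assumption, and we explain below why some such assumption is needed.

For a $p\times k$ matrix $A$, call $\col(A)$ \emph{admissible} if $y=\tilde f(A^\T X,\tilde\eps)$ for some link $\tilde f$ satisfying Condition \ref{c:link} and some $\tilde\eps$ with $Z\perp(U,\tilde\eps)$. This is a property of the observed distribution. Every subspace containing an admissible one is admissible, so the data cannot exclude additional indices. Following the usual definition of the central subspace, we say that $\col(B)$ is \emph{identified} if every admissible subspace contains it. It is then the only admissible subspace of dimension at most $d$.

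\subsection{The subspace determined by the instruments}

Let $\rho(t,e)=\nabla_tf(t,e)/\partial_ef(t,e)$, which is the rate at which the indices can be exchanged for the error. Define
\[
\cR=\operatorname{span}\{\rho(t+B^\T\Gamma^\T z,e)-\rho(t+B^\T\Gamma^\T z',e):\ t\in\R^d,\ e\in\R,\ z,z'\in\mathcal Z\}.
\]

\begin{theorem}\label{thm:id}
Assume Conditions \ref{c:link} and \ref{c:support}.
\begin{enumerate}
\item[(a)] Every admissible subspace contains $B\cR$.
\item[(b)] If $\Gamma a=0$ and $b$ is orthogonal to $\cR$, then $\col(B+ab^\T)$ is admissible, with the same link $f$.
\item[(c)] If $\ker\Gamma\not\subseteq\col(B)$, in particular if $q<p-d$, the intersection of all admissible subspaces is $B\cR$. In this case $\col(B)$ is identified if and only if $\cR=\R^d$.
\end{enumerate}
\end{theorem}

The criterion involves $\Gamma$ only through the $q\times d$ matrix $\Gamma B$. When it fails and $B$ has more than $q+d$ non-zero rows, sparsity does not help, since $a\notin\col(B)$ in part (b) can be supported on those rows. If a two-dimensional error were allowed, the error $(\eps,a^\T U)$ would make $B+ab^\T$ fit the data for every $b$. Thus the restriction on the error cannot simply be dropped.

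Call $f$ \emph{absorbing} if $b^\T\rho(t,e)$ does not depend on $t$ for some $b\neq0$. The typical example is $f(t,e)=f_0(t_1+e,t_2,\dots,t_d)$, which includes the linear model.

\begin{theorem}\label{thm:count}
Fix $f$, $B$ and the distributions of $Z$ and $(U,\eps)$, and assume Conditions \ref{c:link} and \ref{c:support}.
\begin{enumerate}
\item[(a)] If $f$ is not absorbing and $q\ge d$, then $\col(B)$ is identified for Lebesgue almost every $\Gamma$.
\item[(b)] If $f$ is absorbing and $q<p$, then for almost every $\Gamma$ it is not identified.
\item[(c)] Suppose that $f$ is not absorbing, $\mathcal Z$ has non-empty interior, and $\Gamma B$ has rank $d$. Then $\col(B)$ is identified, and every admissible representation with $d$ indices has the true counterfactual responses: $\tilde f(A^\T x,\tilde\eps)=f(B^\T x,\eps)$ for all $x\in\R^p$.
\end{enumerate}
\end{theorem}

The number $d$ in part (a) is sharp, because $f(t,e)=\|t\|^2+e$ gives $\dim\cR\le q$. Fewer instruments can suffice for other links. Take the two-index test model of \citet{li1991}, $f(t,e)=t_1/\{0.5+(t_2+1.5)^2\}+e$, and one binary instrument that shifts the indices by $c$ with $c_2\neq0$. If $b$ is orthogonal to $\cR$, then $b^\T\rho$ has period $c$. Also $\rho(t+jc,e)\to0$ as $j\to\infty$. Hence $b^\T\rho\equiv0$, so $b=0$ and both directions are identified. In contrast, the single index links simulated by \citet{nghiem2024} are all functions of $t+e$, and for these many instruments are unavoidable.

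\section{A two-stage residual estimator}\label{sec:est}

For estimation we use only the reduced form
\begin{equation}\label{reduced}
y=F(B^\T U,Z,\eps),\qquad X=\Gamma^\T Z+U,\qquad Z\perp(U,\eps).
\end{equation}
Model \eqref{model} has $F(t,z,e)=f(t+B^\T\Gamma^\T z,e)$. A model $y=f(B^\T X,Z,\eps)$, in which the instruments have a direct effect, also has the form \eqref{reduced}. We write $G(t,z,\cdot)$ for the inverse of $F(t,z,\cdot)$, and $\rho(t,z,e)=\nabla_tF/\partial_eF$.

From now on $q$ and an upper bound $\bar d\ge d$ are fixed, $B$ has at most $s$ non-zero rows, $\bar d\le s\le p$ and $2\bar d\le p$. The arguments $z,z'$ range over the closed unit ball of $\R^q$. Put $m=\bar d+q+1$, fix a nondecreasing function $L$ with $L(r)\ge r$, and put $R=L(L(3))$. We need four sets.

\begin{itemize}
\item $\mathcal A_k$, for $0\le k\le\bar d$, contains the $p\times k$ matrices with orthonormal columns and at most $s$ non-zero rows.
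\item $\mathcal W$ contains the $p\times2\bar d$ matrices with orthonormal columns and at most $2s$ non-zero rows. Those whose first $k$ columns equal $A\in\mathcal A_k$ form $\mathcal W(A)$.
\item $\mathcal F_k$ contains the functions of $(t,z,e)$, $t\in\R^k$, that are increasing bijections of $\R$ in $e$ and for which both the function and its inverse have $C^{m+2}$ norm at most $L(r)$ on $\{\|t\|\le r,|e|\le r\}$, for every $r\ge1$. This class is closed under inversion.
\item $\mathcal H$ contains the functions $h(x,z,z',e)$, $x\in\R^{2\bar d}$, such that $\|h\|_{C^m}\le1$, $h=0$ for $\|x\|\ge3$, and $\partial_eh=0$ for $|e|\ge R+1$.
\end{itemize}

In stage 1, we regress each covariate on $Z$ by least squares. We keep the residuals $\widehat U_i$ and discard the fitted values.

In stage 2, we ask whether a candidate error can distinguish an observation's own instrument from that of another observation. Let $N=\lfloor n/2\rfloor$ and $Z_i'=Z_{N+i}$. For $A\in\mathcal A_k$ and $\tilde G\in\mathcal F_k$, put $\hat e_i=\tilde G(A^\T\widehat U_i,Z_i,y_i)$ and
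\begin{equation}\label{Qhat}
\widehat Q(A,\tilde G)=\sup_{W\in\mathcal W(A),\,h\in\mathcal H}\frac1N\sum_{i=1}^N\left\{h(W^\T\widehat U_i,Z_i',Z_i,\hat e_i)-h(W^\T\widehat U_i,Z_i,Z_i',\hat e_i)\right\}.
\end{equation}
Let $\widehat Q(A)=\inf_{\tilde G\in\mathcal F_k}\widehat Q(A,\tilde G)$. The estimator $\widehat B$ is any measurable element of $\mathcal A_d$ that minimizes $\widehat Q(A)$ to within $n^{-1/2}$.

This is a minimum distance from independence estimator \citep{brown2002,torgovitsky2017}. Its distinguishing feature is that it examines only $2\bar d$ sparse projections of $U$ at a time. The confounding may depend on all $p$ coordinates, and is never modelled.

\section{Theoretical analysis}\label{sec:theory}

In this section, $c$ and $C$ denote positive constants depending only on $q$, $\bar d$, $L$ and a constant $K\ge1$. The following conditions replace Conditions \ref{c:link} and \ref{c:support}.

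\begin{condition}\label{c:tail}
$\|Z\|\le1$ almost surely, and $\|U\|_{\psi_2}\le K$.
\end{condition}

\begin{condition}\label{c:smooth}
$F\in\mathcal F_d$.
\end{condition}

\begin{condition}\label{c:dens}
For each $W\in\mathcal W$, the vector $(W^\T U,\eps)$ has a density $\pi_W(x,e)$. On $\{\|x\|\le2,|e|\le2\}$ it satisfies (a) $\pi_W\ge1/K$ and (b) $\|\pi_W\|_{C^m}\le K$.
\end{condition}

Every $C^{m+2}$ function $F$ that is onto $\R$ in $e$ and has $\partial_eF>0$ satisfies Condition \ref{c:smooth} for some $L$. Condition \ref{c:dens} holds, with $K$ free of $p$, if $(U,\eps)$ is the sum of an arbitrary centred vector of bounded sub-Gaussian norm and independent $N(0,\sigma^2I)$ noise, with $\sigma>0$ fixed. Indeed, $\pi_W$ is then the Gaussian convolution of a distribution with half of its mass in a fixed ball. No sparsity is imposed on $\Gamma$.

We measure the strength of identification by
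\begin{equation}\label{kappa}
\kappa=\inf_{\|b\|=1}\ \sup_\omega\ E\iint\omega(t,Z,Z',e)\,b^\T\{\rho(t,Z',e)-\rho(t,Z,e)\}\,dt\,de.
\end{equation}
Here $Z'$ is an independent copy of $Z$, and $\omega$ ranges over the functions with $\|\omega\|_{C^{m+1}}\le1$ that vanish outside $\{\|t\|\le1,|e|\le1\}$. Let $\chi_1(t,e)$ be a fixed smooth function that is positive in the interior of this window and zero outside it. Taking $\omega$ to be a small multiple of $\chi_1b^\T\{\rho(t,z',e)-\rho(t,z,e)\}$ gives
\begin{equation}\label{kappalow}
\kappa\ge c\min_{\|b\|=1}E\iint\chi_1(t,e)\left[b^\T\{\rho(t,Z',e)-\rho(t,Z,e)\}\right]^2dt\,de.
\end{equation}
The size of the window is only a choice of units for $X$ and $\eps$. Hence every sufficiently smooth model with $\cR=\R^d$ has $\kappa>0$ in suitable units. For $0<\alpha<1$, write
\[
\delta_n=\left[\{s\log(2p/s)+\log(1/\alpha)\}/n\right]^{1/2}.
\]

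\subsection{First stage results}

The residuals need to be accurate only along sparse projections.

\begin{lemma}\label{lem:first}
Under Condition \ref{c:tail}, with probability at least $1-\alpha$,
\[
\sup_{W\in\mathcal W}\frac1N\sum_{i=1}^N\|W^\T(\widehat U_i-U_i)\|\le C\delta_n.
\]
\end{lemma}

\subsection{Second stage results}

Let $Q(A,\tilde G)$ be the population version of \eqref{Qhat}, with $U$ in place of $\widehat U$ and an expectation in place of the average. Exchangeability of $Z$ and $Z'$ gives $Q(B,G)=0$.

\begin{lemma}\label{lem:unif}
Under Condition \ref{c:tail}, there is a constant $C_0$ such that, with probability at least $1-\alpha$, we have $|\widehat Q(A,\tilde G)-Q(A,\tilde G)|\le C_0\delta_n$ for all $k\le\bar d$, $A\in\mathcal A_k$ and $\tilde G\in\mathcal F_k$.
\end{lemma}

The next theorem is the main step.

\begin{theorem}\label{thm:stab}
Assume Conditions \ref{c:tail}--\ref{c:dens}. For all $k\le\bar d$, $A\in\mathcal A_k$ and $\tilde G\in\mathcal F_k$,
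\[
\kappa\,\|\{I-\cP(A)\}B\|\le C\,Q(A,\tilde G).
\]
Without Condition \ref{c:dens}(b), the same holds with $Q^{1/2}$ in place of $Q$.
\end{theorem}

The candidate $\tilde G$ need not be close to $G$. This is essential, since a binary instrument does not identify the link. A Taylor expansion in $\tilde G$ would leave a nonparametric remainder. The proof avoids one by using test functions built from convex potentials, a device related to stability arguments for optimal transport maps \citep{hutter2021}.

\begin{theorem}\label{thm:upper}
Assume model \eqref{reduced}, Conditions \ref{c:tail}--\ref{c:dens} and $\kappa>0$. With probability at least $1-\alpha$,
\[
\|\cP(\widehat B)-\cP(B)\|_F\le\frac C\kappa\sqrt{\frac{s\log(2p/s)+\log(1/\alpha)}n}.
\]
Without Condition \ref{c:dens}(b), the error is at most $C\delta_n^{1/2}/\kappa$ with the same probability.
\end{theorem}

The theorem allows one binary instrument and exponentially many endogenous covariates. For fixed $p$ it gives root-$n$ consistency. For fixed $\kappa$, consistency needs only $s\log(2p/s)=o(n)$, even if the density of the confounding is not smooth. In comparison, the bound of \citet{nghiem2024} needs $q\ge s$, a linearity condition, and $r^2s^2\log(pq)=o(n)$, where $r$ is the column sparsity of $\Gamma$. Their method does cover absorbing and non-monotone links, which ours does not.

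\subsection{A matching lower bound}

Let $\mathcal M(\kappa_0)$ be the set of models \eqref{model} in which $B\in\mathcal A_d$, Conditions \ref{c:tail}--\ref{c:dens} hold, and $\kappa\ge\kappa_0$.

\begin{theorem}\label{thm:lower}
Let $K$ and $L$ be sufficiently large, depending only on $q$ and $\bar d$. If $2d\le s\le p/4$ and $0<\kappa_0\le1$, then every estimator $\tilde B$ satisfies
\[
\sup_{\mathcal M(\kappa_0)}\Pr\left[\|\cP(\tilde B)-\cP(B)\|_F\ge c\min\left\{1,\frac1{\kappa_0}\sqrt{\frac{s\log(2p/s)}n}\right\}\right]\ge\frac14.
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} determine the minimax rate in all of $n$, $p$, $s$ and $\kappa_0$. In the models used for the lower bound, the instrument has an effect of order one on each index, and each index has an effect of order one on $y$. Only the nonlinearity is weak. Thus $n\kappa^2$ plays the role that the concentration parameter plays in linear instrumental variable regression.

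\section{A rank algorithm for single index models}\label{sec:alg}

The estimator $\widehat B$ requires a search over supports and links. We now remove both searches for $d=1$, $B=\beta$, and a binary instrument with values $z_0,z_1$, under a convexity condition.

Using only the instruments, choose disjoint sets $I_j$ and $J_j$, each of $n_0$ observations with $Z=z_j$, for $j=0,1$. If both values have probability bounded away from zero, $n_0$ can be taken of order $n$ with high probability. Put $\nu=\{s\log(pn_0)/n_0\}^{1/2}$ and $k_\nu(x)=\nu^{-1}(1-|x|/\nu)_+$. Define $\widehat M=\widehat M_1-\widehat M_0$, where
\[
\widehat M_j(a)=\frac1{n_0^2}\sum_{i\in I_j}\sum_{l\in J_j}k_\nu\{a^\T(X_i-X_l)\}\sgn(y_i-y_l)(X_i-X_l).
\]
Thus $\widehat M_j(a)$ is a rank covariance between $y$ and $X$ within thin slices of the index $a^\T X$. Let $T$ keep the $s'$ entries of a vector that are largest in absolute value and set the others to zero. Starting from $a_0=0$, iterate
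\begin{equation}\label{iter}
a_{k+1}=\frac{T\{a_k+\eta\widehat M(a_k)\}}{\|T\{a_k+\eta\widehat M(a_k)\}\|}.
\end{equation}
Each step takes $O(n^2+np)$ operations. No first stage is needed, because $X_i-X_l=U_i-U_l$ when $Z_i=Z_l$.

Assume that each $F(t,z_j,\cdot)$ is an increasing bijection of $\R$. Let $\phi_j(t,t',e)=G\{t',z_j,F(t,z_j,e)\}$, the error that reproduces at index $t'$ the response obtained at $(t,e)$.

\begin{condition}\label{c:rank}
(a) For some $0<\kappa_1\le1$, the ratio $\Delta=(\phi_1-\phi_0)/(t-t')$ lies in $[0,K\kappa_1]$ whenever $t\ne t'$. When $|t|,|t'|,|e|\le1/K$, also $\Delta\ge\kappa_1$ and $|\phi_0|,|\phi_1|\le2$.

(b) $\|U\|_{\psi_2}\le K$. The density of $\eps$ given $U$, and the density of $a^\T U$ for each unit vector $a$, are at most $K$. Condition \ref{c:dens}(a) holds for every $p\times2$ matrix $W$ with orthonormal columns.
\end{condition}

For example, let $y=f_1\{f_0(\beta^\T X)+\eps\}$ with $f_1$ an arbitrary increasing bijection. Then $\Delta$ is the shift of the index between the two groups times an average of $f_0''$. Part (a) therefore holds, for suitable constants, if $f_0''$ is continuous, positive and bounded and the shift is positive. If either sign is reversed, it holds with $-\beta$ in place of $\beta$. Part (b) requires no smoothness.

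\begin{theorem}\label{thm:alg}
Assume model \eqref{reduced} with $d=1$ and Condition \ref{c:rank}. There are positive constants $c,c_0,c_1,C,C_1$, depending only on $K$, with the following property. If $\eta=c_1/\kappa_1$, $s'=\min(p,\lceil C_1s\rceil)$ and $\nu\le c\kappa_1$, then, given the instruments, with probability at least $1-C/(pn_0)$,
\[
\|a_k-\beta\|\le\sqrt2\,(1-c_0)^{k-1}+\frac C{\kappa_1}\sqrt{\frac{s\log(pn_0)}{n_0}}\qquad\text{for all }k\ge1.
\]
\end{theorem}

Hence $O(\log n)$ steps suffice. The proof of Theorem \ref{thm:lower} gives the same lower bound under Condition \ref{c:rank}, with $\kappa_1$ in place of $\kappa_0$. The algorithm is therefore rate optimal when $n_0$ is of order $n$ and $\log(pn)=O\{\log(p/s)\}$.

Pairwise rank comparisons go back to \citet{han1987}, and \citet{abrevaya2010} use kernel-weighted versions with an endogenous regressor. Restricting attention to a band around the current hyperplane comes from the literature on learning halfspaces \citep{awasthi2017,diak2020}, and thresholding at an enlarged sparsity level follows \citet{jain2014}. The additional observation here is that the difference between the two groups points towards $\beta$ whatever the confounding.

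\section{Selection of dimensions}

The criterion \eqref{Qhat} also determines $d$. Let $\mathcal C_n$ contain the subspaces $\col(A)$ with $A\in\mathcal A_k$, $k\le\bar d$ and $\widehat Q(A)\le C_0\delta_n$. Let $\hat d$ be the smallest dimension of a member of $\mathcal C_n$.

\begin{corollary}\label{cor}
Under Conditions \ref{c:tail}--\ref{c:dens}, the following hold together with probability at least $1-\alpha$. The set $\mathcal C_n$ contains $\col(B)$, even if $\kappa=0$. If $\kappa>C\delta_n$, then $\hat d=d$. If every non-zero row of $B$ has norm greater than $2C\delta_n/\kappa$, then the rows of $\widehat B$ with norm greater than $C\delta_n/\kappa$ are exactly the non-zero rows of $B$.
\end{corollary}

In particular, variable selection needs no mutual incoherence condition.

\section{Discussion}

With a monotone link that is not absorbing, the number of instruments needed for SDR is governed by the structural dimension. A fixed number of instruments then gives the same dependence on $n$, $p$ and $s$ as exogeneity does.

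The results rely on the independence of $Z$ and $(U,\eps)$ in \eqref{model} and on a scalar error. They cover omitted variables that act through $\eps$, but generally not covariate measurement error, which adds further errors inside the link. We have not tracked how the constants grow with $q$ and $\bar d$, the tuning parameters depend on the constants in the conditions, and we report no numerical study. It remains open which multiple index models admit a polynomial-time estimator with the rate of Theorem \ref{thm:upper}.

\appendix
\section{Technical proofs}

\subsection{Proof of Theorem \ref{thm:id}}

(a) Let $(A,\tilde f,\tilde\eps)$ be an admissible representation, with inverse link $\tilde g$. Put $\psi(x,e)=\tilde g\{A^\T x,f(B^\T x,e)\}$, so that $\tilde\eps=\psi(X,\eps)$. The instrument is independent of $(U,\eps)$ and of $(U,\tilde\eps)$. Hence the law of $(U,\psi(U+\Gamma^\T z,\eps))$ is the same for almost all $z$.

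Take two such values $z,z'$. For almost every $u$, the increasing bijections $\psi(u+\Gamma^\T z,\cdot)$ and $\psi(u+\Gamma^\T z',\cdot)$ carry the law of $\eps$ given $U=u$ to the same law. This conditional law has a strictly increasing distribution function, so the bijections coincide. By continuity,
\begin{equation}\label{period}
\psi(u+\Gamma^\T z,e)=\psi(u+\Gamma^\T z',e)\qquad\text{for all }u,\ e\text{ and }z,z'\in\mathcal Z.
\end{equation}
If $A^\T w=0$, the chain rule gives $\partial_w\psi(x,e)/\partial_e\psi(x,e)=w^\T B\rho(B^\T x,e)$. Taking this ratio on both sides of \eqref{period} shows that $w$ is orthogonal to $B\cR$. Thus $B\cR\subseteq\col(A)$.

(b) Let $\varphi(\tau;t,e)=g\{t+\tau b,f(t,e)\}$. Differentiating the identity $f(t+\tau b,\varphi)=f(t,e)$ gives
\[
\partial_\tau\varphi=-b^\T\rho(t+\tau b,\varphi),\qquad\varphi(0;t,e)=e.
\]
Take $t=B^\T u+B^\T\Gamma^\T z$. Since $b$ is orthogonal to $\cR$, this differential equation is the same for all $z\in\mathcal Z$. Its solution is unique because $\rho$ is continuously differentiable. Therefore $\tilde\eps=\varphi(a^\T U;B^\T X,\eps)$ is a function of $(U,\eps)$ alone, and $Z\perp(U,\tilde\eps)$. Since $a^\T X=a^\T U$, we have $y=f\{(B+ab^\T)^\T X,\tilde\eps\}$.

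(c) The intersection contains $B\cR$ and lies in $\col(B)$. Take $a\in\ker\Gamma$ outside $\col(B)$. Given $v\notin\cR$, choose $b$ orthogonal to $\cR$ with $b^\T v\ne0$. An equality $Bv=(B+ab^\T)v'$ would force $b^\T v'=0$ and $v'=v$, which is impossible. So $Bv$ lies outside the admissible subspace $\col(B+ab^\T)$. \qed

\subsection{Proof of Theorem \ref{thm:count}}

(a) For $b\neq0$, the periods of $b^\T\rho$ in $t$ form a closed subgroup of $\R^d$. It is proper because $f$ is not absorbing. It has measure zero, since a subgroup of positive measure contains a neighbourhood of the origin.

Let $\mathcal N(c_1,\dots,c_j)$ be the subspace of those $b$ for which $c_1,\dots,c_j$ are all periods of $b^\T\rho$. Let $\mathcal E_j$ be the set of $(c_1,\dots,c_j)$ for which its dimension exceeds $d-j$. This set is closed, by continuity of $\rho$ and compactness of the set of orthonormal frames, and $\mathcal E_0$ is empty.

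Fix $j\le d$ and $(c_1,\dots,c_{j-1})\notin\mathcal E_{j-1}$. If $(c_1,\dots,c_j)\in\mathcal E_j$, then $\mathcal N(c_1,\dots,c_j)=\mathcal N(c_1,\dots,c_{j-1})\ne\{0\}$. So $c_j$ is a period of $b^\T\rho$ for a fixed non-zero $b$ in the latter space, and such $c_j$ form a null set. By Fubini's theorem and induction, $\mathcal E_d$ is null.

The support $\mathcal Z$ contains affinely independent points $z_0,\dots,z_d$. The linear map taking $\Gamma$ to the vectors $c_j=B^\T\Gamma^\T(z_j-z_0)$, $1\le j\le d$, is onto $(\R^d)^d$. Hence $\cR^\perp\subseteq\mathcal N(c_1,\dots,c_d)=\{0\}$ for almost every $\Gamma$, and Theorem \ref{thm:id}(a) applies.

(b) An absorbing link has $\cR\ne\R^d$. Fix $x_0\ne0$ orthogonal to $\col(B)$. If $\ker\Gamma\subseteq\col(B)$, then $x_0$ lies in the row space of $\Gamma$. For $q<p$ this happens only on a null set. Now apply Theorem \ref{thm:id}(c).

(c) The shifts $B^\T\Gamma^\T(z-z')$ cover an open set, so they generate the group $\R^d$. If $b\in\cR^\perp$, then $b^\T\rho$ does not depend on $t$, and so $b=0$. Thus $\col(B)$ is identified, and $\col(A)=\col(B)$ for every admissible representation with $d$ indices. The function $\psi(x,e)$ then depends on $x$ only through $B^\T x$, so by \eqref{period} it equals a function $\psi_0(e)$. It follows that $\tilde\eps=\psi_0(\eps)$ and $\tilde f\{A^\T x,\psi_0(e)\}=f(B^\T x,e)$ for all $x$ and $e$. \qed

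\subsection{Proof of Lemma \ref{lem:first}}

Let $\mathcal U$ be the $n\times p$ matrix with rows $U_i^\T$, and let $\Pi$ project onto the column space of the instrument matrix. The residual matrix is $\mathcal U-\Pi\mathcal U$. By the Cauchy--Schwarz inequality, the average in the lemma is at most $N^{-1/2}\|\Pi\mathcal UW\|_F$.

Condition on the instruments. Choose an orthonormal basis $o_l$ of the range of $\Pi$, which has at most $q$ elements, and put $\xi_l=\mathcal U^\T o_l$. Then $\|\xi_l\|_{\psi_2}\le C$, and
\[
\|\Pi\mathcal UW\|_F^2=\sum_l\|W^\T\xi_l\|^2\le q\max_l\max_{|J|\le2s}\|(\xi_l)_J\|^2.
\]
Take a $1/2$-net of the unit sphere on each support $J$. Together these nets have at most $\exp\{Cs\log(2p/s)\}$ points. A union bound shows that the right-hand side is at most $Cn\delta_n^2$ with probability at least $1-\alpha$. \qed

\subsection{Proof of Lemma \ref{lem:unif}}

Each summand in \eqref{Qhat} equals $\varphi(W^\T\widehat U_i,Z_i,Z_i',y_i)$, where
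\[
\varphi(x,z,z',y)=h\{x,z',z,\tilde G(x_{1:k},z,y)\}-h\{x,z,z',\tilde G(x_{1:k},z,y)\}.
\]
This function vanishes for $\|x\|\ge3$. For $\|x\|\le3$ and $y\ge L(R+1)$ we have $\tilde G\ge R+1$, so $\varphi$ is constant in $y$ there. The same holds for $y\le-L(R+1)$. Thus $\varphi$ is determined by its restriction to a fixed compact convex set of dimension $2\bar d+2q+1=2m-1$, on which $\|\varphi\|_{C^m}\le C$. In particular, $\varphi$ is $C$-Lipschitz in $x$. By Lemma \ref{lem:first}, replacing $\widehat U_i$ by $U_i$ changes every average by at most $C\delta_n$.

Let $S(\varphi,W)$ be $N^{-1/2}$ times the centred sum of the independent variables $\varphi(W^\T U_i,Z_i,Z_i',y_i)$. Changing $(\varphi,W)$ to $(\varphi_1,W_1)$ changes the $i$th variable by at most $\|\varphi-\varphi_1\|_\infty+C\|(W-W_1)^\T U_i\|$. So $S$ has sub-Gaussian increments for the metric $C(\|\varphi-\varphi_1\|_\infty+\|W-W_1\|_F)$, under which the index set has bounded diameter.

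A $C^m$ ball on a compact convex set of dimension $2m-1$ has $r$-entropy at most $Cr^{-(2m-1)/m}$ in the supremum norm \citep[Theorem 2.7.1]{vdv1996}. Counting supports and comparing volumes, the $r$-entropy of $\mathcal W$ is at most $Cs\log(2p/s)+Cs\log(C/r)$. The integral of the square root of the total entropy is therefore at most $C\{s\log(2p/s)\}^{1/2}$.

Dudley's inequality bounds the oscillation of $S$ by $C$ times the sum of this integral and $u$ times the diameter, with probability at least $1-2\exp(-u^2)$ \citep[Theorem 8.1.6]{vershynin2018}. Since $S(0,W)=0$, we obtain $N^{-1/2}\sup|S|\le C\delta_n$. Allotting probability $\alpha/2$ to each of the two steps proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:stab}}

Choose $W\in\mathcal W(A)$ with $\col(B)\subseteq\col(W)$. This is possible because $k+d\le2\bar d\le\min(2s,p)$. Put $A_W=W^\T A$ and $B_W=W^\T B$, and define
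\[
\psi(x,z,e)=\tilde G\{A_W^\T x,z,F(B_W^\T x,z,e)\}.
\]
We abbreviate $\psi=\psi(x,z,e)$, $\psi'=\psi(x,z',e)$ and $D=\psi'-\psi$. Inside expectations, any argument that is not explicitly integrated is evaluated at $(x,z,z',e)=(W^\T U,Z,Z',\eps)$.

The candidate error $\tilde G(A^\T U,Z,y)$ equals $\psi$. Exchanging $Z$ and $Z'$ in the first term of $Q=Q(A,\tilde G)$ gives
\begin{equation}\label{swap}
E\{h(x,z,z',\psi')-h(x,z,z',\psi)\}\le Q\qquad\text{for all }h\in\mathcal H.
\end{equation}
The map $\psi$ is an increasing bijection in $e$. Both it and its inverse $\psi^{-1}$ have $C^{m+2}$ norm at most $C$ on each of the fixed bounded sets used below. On $\{\|x\|\le3,|e|\le3\}$ we therefore have $\partial_e\psi\ge c$, and also $|\psi|\le R$.

\medskip\noindent\underline{Step 1: a linear bound from convexity.}
We claim that
\begin{equation}\label{linear}
E(\ell D)\le CQ
\end{equation}
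for every $\ell(x,z,z',e)$ with $\|\ell\|_{C^m}\le1$ that vanishes outside $\{\|x\|\le2,|e|\le2\}$.

Let $\chi(x)\ge0$ be smooth, equal to one for $\|x\|\le2$ and to zero for $\|x\|\ge3$. For $r\in\{2,R\}$, let $\Lambda_r$ be a smooth function with derivative in $[0,1]$ that is the identity on $[-r,r]$ and has zero derivative outside $[-r-1,r+1]$. Put
\[
\ell_*=\ell+\chi(x)\Lambda_2(e),\qquad H(v)=\int_0^v\ell_*\{x,z,z',\psi^{-1}(x,z,u)\}\,du,
\]
suppressing the dependence of $H$ on $(x,z,z')$. Since $|\partial_e\ell|\le1$, the function $\ell_*$ is nondecreasing in $e$. Hence $H$ is convex. Moreover, $h=H\circ\Lambda_R$ satisfies $h/C\in\mathcal H$.

Next we check that the derivative of $H$ at $\Lambda_R(\psi)$ is $\ell_*(x,z,z',e)$. Both vanish if $\|x\|\ge3$, and the statement is immediate if $|\psi|\le R$. If $\|x\|<3$ and $\psi>R$, then $\psi$ and $\Lambda_R(\psi)$ are both at least $\psi(x,z,3)$. Their preimages lie in $[3,\infty)$, where $\ell_*$ is constant in $e$. The case $\psi<-R$ is symmetric.

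The tangent line inequality for $H$, together with \eqref{swap}, now gives
\[
E[\ell_*\{\Lambda_R(\psi')-\Lambda_R(\psi)\}]\le E[H\{\Lambda_R(\psi')\}-H\{\Lambda_R(\psi)\}]\le CQ.
\]
The term $\chi(x)\Lambda_2(e)$ contributes zero to the left-hand side, because it does not involve $(Z,Z')$, while the bounded factor in braces changes sign when they are exchanged. On the support of $\ell$, that factor equals $D$. This proves \eqref{linear}.

\medskip\noindent\underline{Step 2: an identity for the subspace error.}
Let $\theta=\|\{I-\cP(A)\}B\|$, which we may assume positive, and let $b$ be a corresponding unit right singular vector. The vector $w=W^\T\{I-\cP(A)\}Bb/\theta$ has unit length and satisfies $A_W^\T w=0$ and $B_W^\T w=\theta b$. Write $\rho=\rho(B_W^\T x,z,e)$ and $\rho'=\rho(B_W^\T x,z',e)$. By the chain rule, $\partial_w\psi=\theta(b^\T\rho)\partial_e\psi$ and $\partial_w\psi'=\theta(b^\T\rho')\partial_e\psi'$. Subtracting,
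\begin{equation}\label{transport}
\partial_wD-\theta(b^\T\rho)\,\partial_eD=\theta\,b^\T(\rho'-\rho)\,\partial_e\psi'.
\end{equation}

\medskip\noindent\underline{Step 3: integration by parts.}
Complete $B_W$ to an orthogonal matrix $(B_W,B_\perp)$. Let $\zeta$ be a fixed smooth probability density supported in the unit ball of $\R^{2\bar d-d}$. For $\omega$ as in \eqref{kappa}, define
\[
\Omega=\frac{\omega(B_W^\T x,z,z',e)\,\zeta(B_\perp^\T x)}{\partial_e\psi'},\qquad
\ell_\omega=-\partial_w\Omega+\theta\,\partial_e\{(b^\T\rho)\Omega\}.
\]
Both functions vanish outside $\mathcal D=\{\|x\|\le\sqrt2,|e|\le1\}$. On this set $\Omega$ and $\rho$ have bounded $C^{m+1}$ norms, so $\|\ell_\omega\|_{C^m}\le C$. Multiply \eqref{transport} by $\Omega$, integrate over $(x,e)$ by parts, and average over $(Z,Z')$. This gives
\begin{equation}\label{parts}
\theta\,E\iint\omega\,b^\T\{\rho(t,Z',e)-\rho(t,Z,e)\}\,dt\,de=E\iint\ell_\omega D\,dx\,de=E\left(\frac{\ell_\omega}{\pi_W}D\right),
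\end{equation}
where the ratio is taken to be zero outside $\mathcal D$. Under Condition \ref{c:dens}, $\|\ell_\omega/\pi_W\|_{C^m}\le C$. By \eqref{linear}, the right-hand side of \eqref{parts} is at most $CQ$. Taking the supremum over $\omega$ yields $\theta\kappa\le CQ$.

Under Condition \ref{c:dens}(a) alone, take a fixed smooth $\chi_0(x,e)\ge0$ that equals one on $\mathcal D$ and vanishes outside $\{\|x\|\le2,|e|\le2\}$. The ratio $\ell_\omega/\pi_W$ is still bounded, so the right-hand side of \eqref{parts} is at most $C\{E(\chi_0D^2)\}^{1/2}$. Applying \eqref{linear} with $\ell=\chi_0D/C$ bounds this by $CQ^{1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor}}

Work on the event of Lemma \ref{lem:unif}. Since $G\in\mathcal F_d$ and $Q(B,G)=0$, we have $\widehat Q(B)\le C_0\delta_n$. Hence $\col(B)\in\mathcal C_n$ and $\widehat Q(\widehat B)\le C\delta_n$. If $A=\widehat B$, or if $\widehat Q(A)\le C_0\delta_n$, it follows that $\inf_{\tilde G}Q(A,\tilde G)\le C\delta_n$. Theorem \ref{thm:stab} then gives
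\[
\kappa\|\{I-\cP(A)\}B\|\le C\delta_n,
\]
with $\delta_n^{1/2}$ in place of $\delta_n$ if Condition \ref{c:dens}(b) is dropped. For $A\in\mathcal A_d$ we have $\|\cP(A)-\cP(B)\|_F\le\sqrt{2d}\,\|\{I-\cP(A)\}B\|$, which proves the theorem.

If $A$ has fewer than $d$ columns, then $\|\{I-\cP(A)\}B\|=1$. This is impossible for a member of $\mathcal C_n$ when $\kappa>C\delta_n$, so $\hat d=d$. Finally, the $j$th row of $B$ has the same norm as the $j$th column of $\cP(B)$, and likewise for $\widehat B$. Corresponding row norms therefore differ by at most $C\delta_n/\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Lemma 4.10 of \citet{massart2007} states that, for $1\le s_0\le p_0/4$, there are at least $(p_0/s_0)^{0.233s_0}$ vectors in $\{0,1\}^{p_0}$ with $s_0$ ones and pairwise Hamming distance greater than $s_0/2$. Apply it with $s_0=s-d$ and $p_0=p-d$, normalize the vectors, and add their negatives. We obtain a set $\mathcal V$ of $(s-d)$-sparse unit vectors, supported on the last $p-d$ coordinates, such that
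\[
\|v-v'\|^2\ge1/2\quad(v\ne v'),\qquad|\mathcal V|\ge4,\qquad\log|\mathcal V|\ge cs\log(2p/s).
\]

Let $\iota_1,\dots,\iota_p$ be the standard basis. Take independent $U\sim N(0,I_p)$, $\xi\sim N(0,1)$ and $Z$ uniform on $\{\pm q^{-1/2}\}^q$. Put $X=\sqrt qZ_1(\iota_1+\dots+\iota_d)+U$. For $0<\delta\le1/2$, $\tau>0$ and $v\in\mathcal V$, set
\begin{gather*}
B_v=(\iota_1,\dots,\iota_{d-1},\beta_v),\qquad\beta_v=\sqrt{1-\delta^2}\,\iota_d+\delta v,\qquad\eps=\xi-\delta v^\T U,\\
f(t,e)=e+\sum_{j=1}^d(t_j+\tau\log\cosh t_j).
\end{gather*}
The Gaussian vector $(U,\eps)$ has covariance eigenvalues in $[1/4,9/4]$. For bounded $\tau$, Conditions \ref{c:tail}--\ref{c:dens} therefore hold once $K$ and $L$ are large enough.

With probability $1/2$ we have $Z_1'=-Z_1$. The $j$th coordinate of $\rho(t,Z',e)-\rho(t,Z,e)$ is then
\[
\pm\tau\{\tanh(t_j+\gamma_j)-\tanh(t_j-\gamma_j)\},\qquad\text{where }\gamma_j\in[\sqrt3/2,1].
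\]
These are non-constant analytic functions of different variables, so no non-trivial linear combination of them vanishes on an open set. By \eqref{kappalow} and compactness in $(b,\gamma)$, applied after dividing the test function $\omega$ by $\tau$, we get $\kappa\ge c\tau$ with $c$ depending only on $q$ and $\bar d$. Indeed, the differences above divided by $\tau$ do not depend on $\tau$, and have bounded $C^{m+1}$ norm. Take $\tau=\kappa_0/c$. All these models then belong to $\mathcal M(\kappa_0)$.

The law of $(Z,X)$ does not depend on $v$. Since $v^\T X=v^\T U$, the linear terms in $v$ cancel from $y$. Given $(Z,X)$, the response is normal with unit variance, and its mean depends on $v$ only through $\tau\log\cosh(\beta_v^\T X)$. As $\log\cosh$ is $1$-Lipschitz, the Kullback--Leibler divergence between any two of the sample distributions is at most $n\tau^2\delta^2\|v-v'\|^2/2\le2n\tau^2\delta^2$. On the other hand, for $v\ne v'$,
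\[
\|\cP(B_v)-\cP(B_{v'})\|_F^2=2\{1-(\beta_v^\T\beta_{v'})^2\}\ge\delta^2\|v-v'\|^2\ge\delta^2/2.
\]
Choose $\delta^2=\min\{1/4,\log|\mathcal V|/(8n\tau^2)\}$. By Fano's inequality, every rule for selecting $v$ has maximal error probability at least $1-(2n\tau^2\delta^2+\log2)/\log|\mathcal V|\ge1/4$. Applying this to the $v$ for which $\cP(B_v)$ is nearest to $\cP(\tilde B)$ proves the theorem.

When $d=q=1$, take $z_0=-1$ and $z_1=1$. The ratio $\Delta$ in Condition \ref{c:rank} is then $\tau$ times the average of $\tanh(u+\gamma_1)-\tanh(u-\gamma_1)$ over $u$ between $t'$ and $t$. It lies in $[0,2\tau]$, and is at least $c\tau$ for $|t|,|t'|\le1$. With $\tau=\kappa_1/c$ and $K$ large, these models satisfy Condition \ref{c:rank}. This gives the lower bound stated after Theorem \ref{thm:alg}. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

Constants in this proof depend only on $K$. Write $\|x\|_*$ for the largest Euclidean norm of at most $2s'$ coordinates of $x$.

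\medskip\noindent\underline{Step 1: the population update.}
Let $(U',\eps')$ be an independent copy of $(U,\eps)$. Put $V=U-U'$, $t=\beta^\T U$ and $t'=\beta^\T U'$. In group $j$, the sign of the difference of the two responses is $\sigma_j=\sgn\{\phi_j(t,t',\eps)-\eps'\}$. Condition \ref{c:rank}(a) gives
\begin{equation}\label{sign}
(\sigma_1-\sigma_0)\,\beta^\T V\ge0.
\end{equation}
If $\pi(\cdot\mid U')$ is the conditional density of $\eps'$, then
\[
E(\sigma_1-\sigma_0\mid U,U',\eps)=2\int_{\phi_0}^{\phi_1}\pi(e\mid U')\,de=\lambda\,\beta^\T V
\]
for a random variable $0\le\lambda\le2K^2\kappa_1$. Hence $E\widehat M(a)=H_a\beta$, where $H_a=E\{k_\nu(a^\T V)\lambda VV^\T\}$ is positive semidefinite. We claim that, for every unit vector $a$,
\begin{equation}\label{H}
\|H_a\|\le C\kappa_1,\qquad a^\T H_aa\le C\kappa_1\nu^2,\qquad\beta^\T H_a\beta\ge c\kappa_1\{1-(a^\T\beta)^2\}.
\end{equation}

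The density bound gives $E\{k_\nu(a^\T V)\mid U\}\le K$. By symmetry, $E\{k_\nu(a^\T V)(v^\T V)^2\}\le4KE(v^\T U)^2$, which proves the first inequality. The second follows because $|a^\T V|\le\nu$ wherever the kernel is non-zero.

For the third, write $\beta=a\cos\vartheta+a_\perp\sin\vartheta$, where $W=(a,a_\perp)$ has orthonormal columns, and put $x=W^\T U$ and $x'=W^\T U'$. By \eqref{sign}, $\beta^\T H_a\beta=E\{k_\nu(a^\T V)|\sigma_1-\sigma_0||\beta^\T V|\}$. Let $r=1/(2K)$. Restrict this expectation to $x,x'\in[-r,r]^2$, to $|\eps|\le r$, and to $\eps'$ between $\phi_0$ and $\phi_1$. The last interval lies in $[-2,2]$ and has length at least $\kappa_1|\beta^\T V|$. The lower bound on the density gives
\[
\beta^\T H_a\beta\ge c\kappa_1\int_{[-r,r]^4}k_\nu(x_1-x_1')\{(x_1-x_1')\cos\vartheta+(x_2-x_2')\sin\vartheta\}^2dx\,dx'.
\]
The cross term integrates to zero, and for $\nu\le r$ the rest is at least $c\kappa_1\sin^2\vartheta$. This proves \eqref{H}.

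The statistic $\widehat M^\circ=\nu\widehat M(0)$ has weight one in place of the kernel. The same calculations give $E\widehat M^\circ=H^\circ\beta$, with $H^\circ$ positive semidefinite, $\|H^\circ\|\le C\kappa_1$ and $\beta^\T H^\circ\beta\ge c\kappa_1$.

Choose $c_1$ so that $\eta\|H_a\|\le1$ and $\eta\|H^\circ\|\le1$. Then $\eta\|H_a\beta\|^2\le\beta^\T H_a\beta$. Also $2a^\T H_a\beta\le2a^\T H_aa+\beta^\T H_a\beta/2$. Therefore
\[
\|a+\eta H_a\beta-\beta\|^2\le\|a-\beta\|^2-\tfrac12\eta\,\beta^\T H_a\beta+2\eta\,a^\T H_aa.
\]
If $a^\T\beta\ge0$, then $1-(a^\T\beta)^2\ge\|a-\beta\|^2/2$. Similarly, $\|\eta H^\circ\beta-\beta\|^2\le1-\eta\beta^\T H^\circ\beta$. So there is $c_0\in(0,1/2)$ such that, for unit $a$ with $a^\T\beta\ge0$,
\begin{equation}\label{contract}
\|a+\eta H_a\beta-\beta\|\le(1-2c_0)\|a-\beta\|+C\nu,\qquad\|\eta H^\circ\beta-\beta\|\le1-2c_0.
\end{equation}

\medskip\noindent\underline{Step 2: thresholding.}
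Let $S$ be the support of $\beta$, and let $\widehat S$ index the $s'$ entries of $x$ kept by $T$. Then $T(x)-\beta=(x-\beta)_{\widehat S\cup S}-x_{S\setminus\widehat S}$. If $s'=p$, the last term is zero. Otherwise, each of its at most $s$ entries is no larger in absolute value than any of the at least $s'-s$ entries of $x-\beta$ on $\widehat S\setminus S$. Its norm is then at most $\{s/(s'-s)\}^{1/2}\|x-\beta\|_*$. Taking $C_1=1+c_0^{-2}$ gives
\begin{equation}\label{thresh}
\|T(x)-\beta\|\le(1+c_0)\|x-\beta\|_*.
\end{equation}

\medskip\noindent\underline{Step 3: sampling error.}
We claim that, with probability at least $1-C/(pn_0)$,
\begin{equation}\label{dev}
\|\widehat M^\circ-H^\circ\beta\|_*\le C\nu,\qquad\|\widehat M(a)-H_a\beta\|_*\le C\nu\quad\text{for all $s'$-sparse unit }a.
\end{equation}
Fix unit vectors $a,v$ and a group $j$. Let $u=C_2s\log(pn_0)=C_2n_0\nu^2$, with $C_2$ chosen below. The statistic $v^\T\widehat M_j(a)$ is the sum of
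\[
\frac1{n_0}\sum_{i\in I_j}\hat r(U_i,y_i)\,v^\T U_i,\qquad\text{where }\hat r(x,y)=\frac1{n_0}\sum_{l\in J_j}k_\nu\{a^\T(x-U_l)\}\sgn(y-y_l),
\]
and the same expression with $I_j$ and $J_j$ exchanged. It suffices to treat the first.

If an interval of length $2\nu$ contains more than $k$ of the points $a^\T U_l$, then one point has $k$ others within distance $2\nu$. This has probability at most $n_0\binom{n_0}k(4K\nu)^k\le n_0(12Kn_0\nu/k)^k$. Since $n_0\nu\ge s\log(pn_0)$, taking $k=\lceil Cn_0\nu\rceil$ shows that $\sup|\hat r|\le C$ with probability at least $1-\exp(-u)$. On this event, given the observations in $J_j$, the summands over $I_j$ are independent with bounded sub-Gaussian norm. Their average is within $C\nu$ of its conditional mean, except with probability $2\exp(-u)$.

The conditional mean is an average of $n_0$ independent variables $\xi_l$ that satisfy $|\xi_l|\le E[k_\nu\{a^\T(U-U_l)\}|v^\T U|\mid U_l]$, with $U$ independent of $U_l$. The conditional expectation of the kernel given either $U$ or $U_l$ is at most $K$. H\"older's inequality therefore gives $E|\xi_l|^k\le K^kE|v^\T U|^k$ for all $k\ge1$. So the $\xi_l$ have bounded sub-Gaussian norm, and their average is also within $C\nu$ of its mean, except with probability $2\exp(-u)$.

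Take a $1/2$-net of the $2s'$-sparse unit vectors $v$, constructed support by support, and a $(pn_0)^{-3}$-net of the $s'$-sparse unit vectors $a$. There are at most $\exp\{Cs\log(pn_0)\}$ pairs, so a union bound applies for $C_2$ large enough. The map $a\mapsto\widehat M_j(a)$ has Lipschitz constant at most $\nu^{-2}n_0^{-2}\sum_{i,l}\|U_i-U_l\|^2$. The expectation of this quantity is at most $Cpn_0$, which also bounds the Lipschitz constant of $E\widehat M_j$. By Markov's inequality, the quantity is at most $C(pn_0)^2$, except with probability $1/(pn_0)$. The bound therefore extends from the net to all $a$. For $\widehat M^\circ$ the same argument applies with $|\hat r|\le1$. This proves \eqref{dev}.

\medskip\noindent\underline{Step 4: the iteration.}
Work on the event \eqref{dev}. By \eqref{contract} and \eqref{thresh}, $\|T(\eta\widehat M^\circ)-\beta\|\le1-c_0+C\nu/\kappa_1$, which is less than one when $c$ is small enough. Hence $T(\eta\widehat M^\circ)$ has positive inner product with $\beta$. Its normalization is $a_1$, so $\|a_1-\beta\|\le\sqrt2$.

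Suppose that $\|a_k-\beta\|\le\sqrt2$, or equivalently $a_k^\T\beta\ge0$. Put $b_k=T\{a_k+\eta\widehat M(a_k)\}$. Equations \eqref{contract}--\eqref{dev} give
\[
\|b_k-\beta\|\le(1-c_0)\|a_k-\beta\|+C\nu/\kappa_1.
\]
By \eqref{H} and the Cauchy--Schwarz inequality, $|a_k^\T H_{a_k}\beta|\le C\kappa_1\nu$. Since $a_k$ is an $s'$-sparse unit vector,
\[
\|b_k\|\ge a_k^\T\{a_k+\eta\widehat M(a_k)\}\ge1-C\nu/\kappa_1.
\]
If $\|b_k\|\ge1$, normalization is projection onto the unit ball and does not increase the distance to $\beta$. Otherwise it moves $b_k$ by $1-\|b_k\|$. In both cases,
\[
\|a_{k+1}-\beta\|\le(1-c_0)\|a_k-\beta\|+C\nu/\kappa_1.
\]
For $c$ small enough, the right-hand side is at most $\sqrt2$, so the induction continues. Summing the geometric series completes the proof. \qed

\end{document}
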